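# Fair classification with abstention but without slow rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstention has been proposed as a way around the trade-off between risk and fairness. We determine how much abstention this takes and what it buys. The learner must satisfy Demographic Parity, reject the same fraction $\rho$ of every group, and compete with the best non-abstaining fair classifier from a class of VC dimension $d$. We assume only that some member of the class is correlated with the label in each group. We find the minimax excess risk, up to absolute constants, for arbitrary group proportions. With $n$ labels and $K$ groups of equal size, it is of order $\sqrt{d/n}$ for $\rho\lesssim\sqrt{d/n}$, then falls like $d/(\rho n)$, and is of order $(d/n)\log(n/d)$ once $\rho\gtrsim\sqrt{Kd/n}$. A vanishing reject rate thus gives fast rates with no margin assumption. Without abstention, even Massart's noise condition does not give them. The same algorithm competes with *unfair* classifiers of disparity $\Delta$, at the cost of an extra reject rate $\Delta$ and a factor $1/(1-\Delta)$ in risk. Neither cost can be reduced.

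## 1 Introduction

Classifiers that may decline to predict go back to Chow (1970). Their statistical theory was developed first for a fixed cost of rejection (Herbei and Wegkamp, 2006), and later for a fixed reject rate (Shekhar et al., 2019; Denis and Hebiri, 2020). The link with fairness is more recent. Madras et al. (2018) use deferral to an expert to reduce disparities, while Jones et al. (2021) show that careless abstention can increase them.

Schreuder and Chzhen (2021) gave the problem a precise form: minimize the risk conditional on making a prediction, under Demographic Parity and prescribed group-wise reject rates. In their experiments, a small reject rate lets a fair classifier match an unconstrained one. Chzhen et al. (2025) extend the post-processing approach to general linear constraints. The guarantees in both works are relative to the best classifier *with the same reject constraint*. They leave open how much abstention is needed to match a classifier that never abstains.

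A fair classifier learned from data loses accuracy in two ways. The first is the constraint itself. The second is estimation error, for which the distribution-free bounds are of order $\sqrt{d/n}$ (Woodworth et al., 2017; Agarwal et al., 2018). Faster rates are known under margin conditions at the thresholds of the optimal fair rule (Denis et al., 2024; Zeng et al., 2024).

The closest work to ours is that of Bousquet and Zhivotovskiy (2021). They consider unconstrained classification in which a rejection costs $1/2-p$, and they obtain excess risk $O(d\log(n/d)/(np))$ over the best non-abstaining classifier. Online and active versions followed (Neu and Zhivotovskiy, 2020; Puchkin and Zhivotovskiy, 2021; Zhu and Nowak, 2022). We owe to this work the idea that abstention supplies the curvature used in aggregation theory (Audibert, 2007; Lecué and Rigollet, 2014), and we regard the unconstrained case of our upper bound as essentially theirs. Rejecting where good classifiers disagree is an older idea (Freund et al., 2004; see also Gelbhart and El-Yaniv, 2019). In these methods the reject rate is not prescribed. It can be of constant order and can fall on a single group, and the remaining predictions need not be fair.

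**Contributions.** We give an algorithm, built on one convex program, that meets the constraints of Schreuder and Chzhen (2021) and has a fast rate for every VC class (Theorem 5.1). We prove a matching lower bound for all group proportions and all reject rates up to $1/2$ (Theorem 6.1). The rate has an intermediate regime, which arises because the reject budget is imposed on each group separately. For fair classification, abstention turns out to be more powerful than Massart's condition (Proposition 6.2).

We also find the exact worst-case cost of competing with an unfair classifier (Corollary 3.2). Finally, we give a post-processing version whose error is the square of the error of the base estimator (Theorem 5.2), and a version for arbitrary convex constraints (Proposition 5.3).

**Notation.** We write $[K]=\{1,\dots,K\}$, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$, and we set $0/0=0$. The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural, and all suprema are assumed measurable.

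## 2 Problem presentation

Let $(X,S,Y)\sim\mathbb P$, with features $X$, sensitive attribute $S\in[K]$ and label $Y\in\{0,1\}$. Put $\eta(X,S)=\mathbb E[Y\mid X,S]$ and $p_s=\mathbb P(S=s)>0$. For $T\subseteq[K]$, put $p_T=\sum_{s\in T}p_s$. We denote by $P_s$ the law of $X$ given $S=s$, and by $P_s\varphi$ the mean of $\varphi(\cdot,s)$ under it.

A classifier with abstention is a pair $g=(g_0,g_1)$ of non-negative functions of $(x,s)$ with $g_0+g_1\le1$. It predicts $y$ with probability $g_y$ and rejects otherwise. Its risk, prediction rates and positive rates are

$$
\mathcal R(g)=\frac{\mathbb E[g_1(1-Y)+g_0Y]}{\mathbb E[g_0+g_1]},\qquad \mathrm{NAb}_s(g)=P_s(g_0+g_1),
$$

$$
\mathrm{PT}_s(g)=\frac{P_sg_1}{\mathrm{NAb}_s(g)},\qquad \mathrm{PT}(g)=\frac{\mathbb E g_1}{\mathbb E[g_0+g_1]}.
$$

Rejecting uniformly at random does not change $\mathcal R$. Any gain must come from choosing whom to reject.

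**Constraints.** For a reject rate $\rho\in[0,1)$ and $\alpha=1-\rho$, Demographic Parity with abstention requires

$$
\mathrm{NAb}_s(g)=\alpha\quad\text{and}\quad \mathrm{PT}_s(g)=\mathrm{PT}(g)\qquad\text{for all }s\in[K].\tag{DPWA}
$$

**Benchmark.** Let $\mathcal F$ be a class of $\{0,1\}$-valued functions of $(x,s)$, with VC dimension at most $d\ge1$. A mixture $\varphi\in\operatorname{conv}\mathcal F$ is a randomized classifier that never abstains. Its risk and disparity are

$$
L(\varphi)=\mathbb E[\varphi(1-Y)+(1-\varphi)Y],\qquad D(\varphi)=\max_sP_s\varphi-\min_sP_s\varphi .
$$

For $\Delta\in[0,1)$ we compete with

$$
L^*_\Delta=\inf\{L(\varphi):\varphi\in\operatorname{conv}\mathcal F,\ D(\varphi)\le\Delta\},
$$

where the set is assumed non-empty. Thus $L_0^*$ is the best fair risk. When $\Delta$ is the disparity of a risk minimizer in $\mathcal F$, $L_\Delta^*$ is the best unconstrained risk.

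**Assumption 2.1.** For some $\kappa>0$ there is $h^\circ\in\mathcal F$ such that $\operatorname{Cov}(h^\circ(X,S),Y\mid S=s)\ge\kappa$ for all $s\in[K]$.

The function $h^\circ$ is unknown and need not be fair or close to optimal. The assumption says only that no group looks like pure noise to the class. Section 6 shows that it cannot be dropped.

## 3 Optimal classifier

We start with a known distribution. Let $Q_s$ be the quantile function of $\eta(X,s)$ under $P_s$, and let $Q=\sum_sp_sQ_s$. This is the quantile function of the Wasserstein barycenter, whose role in fair classification without abstention was identified by Gaucher et al. (2023).

**Proposition 3.1.** The smallest risk under (DPWA) is

$$
\mathcal R^*(\rho)=\frac1\alpha\min_{0\le a\le\alpha}\left\{\int_0^{\alpha-a}Q+\int_{1-a}^1(1-Q)\right\}.
$$

For a minimizing $a$, it is attained by ranking each group by $\eta$, predicting $1$ on the top fraction $a$, and predicting $0$ on the bottom fraction $\alpha-a$.

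**Corollary 3.2.**

(i) If $D(\varphi)\le\Delta\le\rho$, then $\mathcal R^*(\rho)\le L(\varphi)/(1-\Delta)$.

(ii) For every $\Delta\in(0,1)$ and $0\le L<(1-\Delta)/4$, there is a distribution with two groups whose Bayes classifier has risk $L$ and disparity $\Delta$, and for which

$$
\mathcal R^*(\rho)=\frac{L+(\Delta-\rho)_+/2}{1-(\rho\wedge\Delta)}\qquad\text{for all }\rho\in[0,1).
$$

In this example, abstention turns an additive price of fairness, $\Delta/2$, into a factor $1/(1-\Delta)$. It needs the full reject rate $\Delta$ to do so, and further rejection brings nothing. In particular, the unconstrained accuracy cannot always be recovered by lowering $\alpha$.

## 4 Empirical method

We observe two independent labeled samples, each of size $n$. We take the $p_s$ and $\kappa$ as known. The constraints are enforced through probability measures $\mu_s$ that approximate $P_s$ and do not depend on the labeled samples.

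**Assumption 4.1.** For a known $u\in[0,1]$, every $s\in[K]$, and every set $A$ of the form $\{f(\cdot,s)=1\}$ or $\{f(\cdot,s)\ne f'(\cdot,s)\}$ with $f,f'\in\mathcal F$,

$$
|P_sA-\mu_sA|\le u\sqrt{\mu_sA}+u^2 .
$$

**Remark 4.2.** If the $P_s$ are known, then $u=0$. If $\mu_s$ is the empirical measure of $N$ unlabeled points from group $s$, the assumption holds with probability at least $1-e^{-\ell}$ for

$$
u^2=C\,\frac{d\log(e+N/d)+\log K+\ell}{N}.
$$

See Appendix B. In what follows the $\mu_s$ are fixed.

Choose $\Delta\in[0,1)$ and $\delta\in(0,1/2]$, and let $\alpha=(1-\Delta)(1-\delta)$, so that $\rho\le\Delta+\delta$. The part $\Delta$ of the budget pays for the disparity of the benchmark. The part $\delta$ pays for estimation. Define

$$
\operatorname{dis}(\varphi,\varphi')=\varphi(1-\varphi')+\varphi'(1-\varphi),
$$

$$
v_s(\varphi)=\mu_s\operatorname{dis}(\varphi,\varphi),\qquad \tau(\varphi)=\sum_sp_s\,\big(v_s(\varphi)\wedge\delta\big).
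$$

One way to run a mixture $\varphi$ is to draw two of its members and toss a fair coin when they disagree. Then $v_s(\varphi)$ is the fraction of group $s$ that is decided by a coin, and $\tau(\varphi)$ is the mass of such decisions that the budget allows us to reject.

> **Algorithm 1.**
>
> 1. **Fit.** Let $L_n$ be the empirical version of $L$ on the first sample. Find $\hat\varphi$ that minimizes $L_n(\varphi)-\frac\kappa4\tau(\varphi)$, up to $1/n$, over
> $$\mathcal C=\{\varphi\in\operatorname{conv}\mathcal F:\ \max_s\mu_s\varphi-\min_s\mu_s\varphi\le\Delta+2u\}.$$
> Set $t_s=v_s(\hat\varphi)\wedge\delta$ and $\theta_s=t_s/v_s(\hat\varphi)$.
>
> 2. **Choose a helper.** For each point $(X_i,S_i,Y_i)$ of the second sample, draw independently $B_i\sim\operatorname{Bernoulli}(t_{S_i})$ and $\tilde X_i\sim\mu_{S_i}$. Let $\hat h\in\mathcal F$ maximize
> $$\Gamma_n(h)=\frac1n\sum_{i=1}^nB_i\big(h(X_i,S_i)-h(\tilde X_i,S_i)\big)\big(Y_i-\tfrac12\big).$$
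>
> 3. **Exchange.** In group $s$, put $w=(1+\hat h-\mu_s\hat h)/2$ and
> $$a_1=\hat\varphi-\theta_s\hat\varphi(1-\hat\varphi)+t_sw,\qquad a_0=1-\hat\varphi-\theta_s\hat\varphi(1-\hat\varphi)+t_s(1-w).$$
>
> 4. **Thin.** Let $q_s=\mu_s\hat\varphi$, $\hat D=q_{\max}-q_{\min}$ and $\zeta=\Delta/(\Delta+10u)$. Put
> $$b_{s,1}=1-\zeta\,\frac{q_s-q_{\min}}{q_s},\qquad b_{s,0}=1-\zeta\,\frac{q_{\max}-q_s}{1-q_s}.$$
>
> **Output** $\hat g_y=\alpha\, b_{s,y}\,a_y/(1-\zeta\hat D)$ for $y\in\{0,1\}$.

Step 1 rewards randomness. When the data cannot separate several candidates, the program mixes them, and the estimation error appears as coin tosses. Step 3 rejects a mass $t_s$ of coin tosses and replaces it with the same mass of decisions made by $w$. Both the coin and $w$ predict $1$ half of the time, so no rate changes, but $w$ is right more often. Step 4 removes the remaining disparity.

Since $\tau$ is concave, Step 1 is a convex program. Step 2 is one weighted empirical risk minimization over $\mathcal F$.

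## 5 Finite sample guarantees

For a confidence parameter $\ell\ge1$ and $b\in(0,1]$, let

$$
\varepsilon(b)=\frac{d\log(e+nb^2/d)+\ell}{bn}.
$$

**Theorem 5.1.** Let Assumptions 2.1 and 4.1 hold with $u<\alpha/8$. For all labeled samples and all $s\in[K]$, the output of Algorithm 1 satisfies

$$
|\mathrm{NAb}_s(\hat g)-\alpha|\le8u,\qquad|\mathrm{PT}_s(\hat g)-\mathrm{PT}(\hat g)|\le34u/\alpha .
$$

With probability at least $1-e^{-\ell}$,

$$
(1-\Delta)\,\mathcal R(\hat g)\le L^*_\Delta+C\varepsilon(\kappa)+\frac{Cu^2}{\kappa}+\max_{T\subseteq[K]}\left\{C\sqrt{\frac{p_T(d+\ell)}n}-\frac{\kappa\delta p_T}{16}\right\}.
$$

The bound with $\ell=1$ also holds in expectation.

The maximum is zero as soon as $\delta\ge C\kappa^{-1}\sqrt{(d+\ell)/(n\min_sp_s)}$. The labeled and the unlabeled sample then both enter the risk at a fast rate. With $\Delta=0$, we match the best fair classifier at a vanishing reject rate. With a larger $\Delta$, we reach the population bound of Corollary 3.2(i) for the best unconstrained classifier.

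The maximum never exceeds $C(d+\ell)/(\kappa\delta n)$. A constant $\delta$ therefore gives a fast rate however many groups there are.

The same argument applies to the post-processing of an off-the-shelf estimator $\hat\eta$. Take $\mathcal F$ to be the class of all classifiers. Assumption 2.1 then reads $P_s|\eta-P_s\eta|\ge2\kappa$ for all $s$.

**Theorem 5.2.** Let $\mathcal F$ be the class of all classifiers, let Assumption 2.1 hold, and let $\mu_s=P_s$. In Step 1, replace $L_n(\varphi)$ by $\mathbb E[\varphi(1-\hat\eta)+(1-\varphi)\hat\eta]$ and minimize up to $\xi>0$. In Step 2, take $\hat h=\mathbf 1\{\hat\eta>P_s\hat\eta\}$. Then $\hat g$ satisfies (DPWA) and, with $r=\|\hat\eta-\eta\|_{L_2(\mathbb P)}$,

$$
(1-\Delta)\,\mathcal R(\hat g)\le L^*_\Delta+\frac{34r^2}\kappa+\max_{T\subseteq[K]}\left\{4r\sqrt{p_T}-\frac{\kappa\delta p_T}{16}\right\}+4\xi .
$$

For fixed $\kappa$ and group proportions, a budget $\delta$ of order $r$ thus reduces the usual plug-in error from $r$ to $r^2$.

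Our last guarantee covers other fairness criteria. It needs no unlabeled data, and it uses $S$ at prediction time only if $\mathcal F$ does. In return, it controls only the overall reject rate. Let

$$
\psi(z)=\sqrt{z\,(d\log(e/z)+\ell)/n}\ \text{ for }z\in(0,1],\qquad\psi(0)=0,\qquad\psi(z)=\psi(1)\ \text{ for }z>1 .
$$

Let $V_n(\varphi)$ be the mean of $\operatorname{dis}(\varphi,\varphi)$ over the first sample.

**Proposition 5.3.** There is an absolute constant $C_1$ with the following property. Let $\mathcal C\subseteq\operatorname{conv}\mathcal F$ be any non-empty convex set, possibly depending on the sample, and let $L_{\mathcal C}=\inf_{\mathcal C}L$. Let $\hat\varphi$ minimize $L_n-C_1\psi(V_n)$ over $\mathcal C$ up to $1/n$. With $\theta=(V_n(\hat\varphi)\wedge\delta)/V_n(\hat\varphi)$, put

$$
\hat g_1=\hat\varphi-\theta\hat\varphi(1-\hat\varphi),\qquad \hat g_0=1-\hat\varphi-\theta\hat\varphi(1-\hat\varphi).
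$$

With probability at least $1-e^{-\ell}$, the reject rate is at most $2\delta+C\varepsilon(1)$, and

$$
\mathcal R(\hat g)\le L_{\mathcal C}+C\varepsilon(\kappa)
$$

for every $\kappa>0$ such that $L_{\mathcal C}\le\frac12-\kappa$ and $\delta\ge C\kappa^{-1}\sqrt{(d+\ell)/n}$.

For example, $\mathcal C$ can be the empirical Equalized Odds constraint set of Agarwal et al. (2018). Replacing the rejections of $\hat g$ by coin tosses gives back $\hat\varphi$. Hence, in any subpopulation, the positive rates of $\hat g$ and $\hat\varphi$ differ by at most half the reject rate in that subpopulation.

## 6 Lower bounds

Fix $n,d,\kappa,\rho$ and $(p_s)_{s\in[K]}$, and define

$$
\mathcal M(\rho)=\sup_{\mathcal F,\,(P_s)}\ \inf_{\hat g}\ \sup_{\eta}\ \big\{\mathbb E\,\mathcal R(\hat g)-L_0^*\big\}.
$$

Here $\mathcal F$ has VC dimension at most $d$ and admits a fair mixture. The estimator $\hat g$ knows $\mathcal F$ and the $P_s$, sees $2n$ labeled points, and satisfies (DPWA) exactly. The inner supremum is over regression functions satisfying Assumption 2.1.

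**Theorem 6.1.** Let $\kappa\le1/32$, $n\kappa^2\ge d$ and $\rho\in(0,1/2]$. Then $c\,\Psi(C\rho)\le\mathcal M(\rho)\le C\,\Psi(c\rho)$, where

$$
\Psi(\rho)=\Phi+\max_{T\subseteq[K]}\left\{\sqrt{\frac{p_Td}n}-\kappa\rho\,p_T\right\},\qquad\Phi=\frac{d\log(e+n\kappa^2/d)}{\kappa n}.
$$

For groups of equal size, maximizing over $p_T\in\{0,1/K,\dots,1\}$ gives three regimes.

| Reject rate | Order of $\mathcal M(\rho)$ |
|---|---|
| $\kappa\rho\le c\sqrt{d/n}$ | $\sqrt{d/n}$ |
| $c\sqrt{d/n}\le\kappa\rho\le c\sqrt{Kd/n}$ | $d/(\kappa\rho n)+\Phi$ |
| $\kappa\rho\ge C\sqrt{Kd/n}$ | $\Phi$ |

In the middle regime, the hard part of the problem sits in a few groups, and the budget of the other groups cannot be spent on it. The proof also shows that without Assumption 2.1 the minimax excess risk is at least $\sqrt{d/n}/48$ for all $\rho\le1/2$ and $n\ge d$.

In unconstrained classification, abstention and Massart's condition yield rates of the same form (Massart and Nédélec, 2006; Bousquet and Zhivotovskiy, 2021). Under Demographic Parity they do not.

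**Proposition 6.2.** Let $n\ge d$, $K=2$ and $p_1=p_2$. There are a class $\mathcal F$ of VC dimension at most $d$ and a family of distributions with common $(P_s)$ such that:

- $|\eta-1/2|\ge1/8$, the Bayes classifier belongs to $\mathcal F$, and Assumption 2.1 holds with $\kappa=1/8$;
- every estimator based on $2n$ labeled points that satisfies (DPWA) with $\rho=0$ has $\mathbb E\,\mathcal R(\hat g)-L_0^*\ge\sqrt{d/n}/64$ for some member of the family.

On the same family, for large $n/d$, Theorem 5.1 gives excess risk $O((d/n)\log(n/d))$ with reject rate $O(\sqrt{d/n})$.

## 7 Conclusion

Abstention pays for both sources of error in fair classification. A reject rate equal to the disparity of the benchmark makes the price of fairness multiplicative. A further reject rate of the order of the estimation error in the smallest group replaces the slow rate by a fast one. In the worst case, both amounts are needed.

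Our benchmark is a classifier that never abstains, and we do not claim fast rates relative to the best abstaining classifier. Algorithm 1 takes a lower bound $\kappa$ as input and requires optimization over $\mathcal F$. We also leave open the exact rate for Equalized Odds under group-wise reject budgets.

## Structure of Appendix

Appendix A proves the results of Section 3, and Appendix B collects deviation bounds. Appendix C analyzes Steps 3 and 4 of the algorithm. Appendix D proves the risk bounds of Section 5, and Appendix E proves the lower bounds.

## A Derivation of the optimal prediction

**Proof of Proposition 3.1.** The constraints (DPWA) say that $P_sg_1=a$ and $P_sg_0=\alpha-a$ for a common $a\in[0,\alpha]$. Since $0\le g_y\le1$, rearrangement gives

$$
P_s(g_0\eta)\ge\int_0^{\alpha-a}Q_s,\qquad P_s\big(g_1(1-\eta)\big)\ge\int_{1-a}^1(1-Q_s).
$$

The two intervals do not overlap, so the rank rule with random tie-breaking attains both bounds. It remains to sum with weights $p_s$ and minimize over $a$. ∎

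**Proof of Corollary 3.2.** (i) Let $q_s=P_s\varphi$. In group $s$, keep positive predictions with probability $q_{\min}/q_s$ and negative ones with probability $(1-q_{\max})/(1-q_s)$. Every group now has positive mass $q_{\min}$ and prediction rate $1-D(\varphi)\ge\alpha$. No error has been added, so the risk is at most $L(\varphi)/(1-\Delta)$. Uniform rejection then lowers the prediction rate to $\alpha$ without changing the risk.

(ii) Let $p_1=p_2$ and $z=2L/(1-\Delta)<1/2$. In group 1, let $\eta=1$ with probability $(1+\Delta)/2$ and $\eta=z$ otherwise. In group 2, let $\eta=0$ with probability $(1+\Delta)/2$ and $\eta=1-z$ otherwise. The Bayes classifier has risk $L$ and disparity $\Delta$.

The function $Q$ takes the values $z/2$, $1/2$ and $1-z/2$ on consecutive intervals of lengths $(1-\Delta)/2$, $\Delta$ and $(1-\Delta)/2$. Both integrands in Proposition 3.1 are at least $Q\wedge(1-Q)$. Hence

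$$
\alpha\mathcal R^*(\rho)\ge\frac z2\big(\alpha\wedge(1-\Delta)\big)+\frac12(\Delta-\rho)_+,
$$

and $a=\alpha/2$ gives equality. This is the stated formula. ∎

## B Auxiliary results

The function $\psi$ is concave and non-decreasing, and it vanishes at $0$. It is therefore subadditive. For $0<b\le b'\le1$, we have $\varepsilon(b)\le(b'/b)\,\varepsilon(b')$. We also have $\varepsilon(1)\le3\varepsilon(b)$, because $\log(e+n/d)\le\log(e+nb^2/d)+2/b$.

**Lemma B.1.** For all $z\ge0$ and $b\in(0,1]$, $\ \psi(z)\le bz+2\varepsilon(b)$.

*Proof.* We may assume $z\le1$. Let $z_0=\varepsilon(b)/b\ge d/(nb^2)$. If $z\ge z_0$, then $\log(e/z)\le2\log(e+nb^2/d)$, so

$$
\psi(z)\le\sqrt{2bz\,\varepsilon(b)}\le bz+\varepsilon(b).
$$

If $z\le z_0\le1$, then $\psi(z)\le\psi(z_0)\le2\varepsilon(b)$. If $z_0>1$, then $\psi(z)^2\le(d+\ell)/n\le b\,\varepsilon(b)\le\varepsilon(b)^2$. ∎

We use the following result of Li et al. (2001). Here $P_n$ is the empirical measure of $n$ independent draws from $P$.

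**Theorem B.2.** Let $\mathcal A$ be a class of sets of VC dimension at most $d'$, where $d'\ge1$, and let $a,\nu,\beta\in(0,1/2]$. If $n\ge C(d'\log(1/\nu)+\log(1/\beta))/(a^2\nu)$, then with probability at least $1-\beta$,

$$
|P_nA-PA|\le a\,(\nu+PA+P_nA)\qquad\text{for all }A\in\mathcal A .
$$

Pairwise intersections of sets from two classes of VC dimension at most $d$ form a class of VC dimension at most $11d$ (Blumer et al., 1989). More generally, every class used below has VC dimension at most an absolute multiple of $d$.

**Lemma B.3.** Let $\mathcal A$ have VC dimension at most an absolute multiple of $d$. Each of the following holds with probability at least $1-e^{-\ell}$.

(i) For all $A\in\mathcal A$, $\ |P_nA-PA|\le C(\psi(PA)+\varepsilon(1))$.

(ii) If all members of $\mathcal A$ lie in a fixed set $E$ of probability $p$, then for all $A\in\mathcal A$,

$$
|P_nA-PA|\le C\Big(\sqrt{p(d+\ell)/n}+\varepsilon(1)\Big).
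$$

*Proof.* (i) For $\nu=2^{-k}$ with $k\ge1$, take $\beta=\nu e^{-\ell}$ and $a=c_1\psi(\nu)/\nu$. For a large constant $c_1$, the sample size condition of Theorem B.2 holds. By Lemma B.1, there is a constant $c_2$ such that $a\le1/2$ whenever $\nu\ge c_2\varepsilon(1)$. If $c_2\varepsilon(1)>1/2$, the claim is trivial. Otherwise, take a union bound over these values of $\nu$.

Given $A$, use the smallest such $\nu$ with $\nu\ge PA/2$. Then

$$
|P_nA-PA|\le2a(\nu+2PA)\le10c_1\psi(\nu),\qquad \nu\le PA+2c_2\varepsilon(1).
$$

Subadditivity of $\psi$ and Lemma B.1 with $b=1$ give the claim.

(ii) Let $m$ be the number of sample points in $E$. Then

$$
P_nA-PA=\frac mn\big(P_n(A\mid E)-P(A\mid E)\big)+\Big(\frac mn-p\Big)P(A\mid E).
$$

Conditionally on $m$, Theorem B.2 with $\nu=1/2$ bounds the first term by $C\sqrt{m(d+\ell)}/n$. This bound is trivial when $m\le C(d+\ell)$. Bernstein's inequality gives $|m-np|\le C(\sqrt{np\ell}+\ell)$, which controls both $m$ and the second term. ∎

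The proof of Lemma B.1 also shows that $\psi(z)\le\sqrt{2z\varepsilon(1)}+2\varepsilon(1)$. Part (i) therefore gives $|P_nA-PA|\le C(\sqrt{\varepsilon(1)PA}+\varepsilon(1))$. This implies $PA\le2P_nA+C\varepsilon(1)$, so $PA$ can be replaced by $P_nA$ under the root. A union bound over the groups proves Remark 4.2.

Below we intersect a bounded number of events from Lemma B.3. Since $\ell\ge1$, this affects only the constants.

## C Control of the constraints and gain from the exchange

Let $\hat\tau=\tau(\hat\varphi)=\sum_sp_st_s$ and

$$
\Gamma(h)=\mathbb E\big[t_S\,(h(X,S)-\mu_Sh)\,(Y-\tfrac12)\big].
$$

**Lemma C.1.** Let Assumption 4.1 hold with $u<\alpha/8$. For any $\hat\varphi\in\mathcal C$ and $\hat h\in\mathcal F$, Steps 3 and 4 define a classifier that satisfies the two constraint bounds of Theorem 5.1, and

$$
(1-\Delta)\,\mathcal R(\hat g)\le L(\hat\varphi)-\Gamma(\hat h)+\tfrac32\big(u\sqrt{\hat\tau}+u^2\big).
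$$

*Proof.* For mixtures $\varphi$ and $\varphi'$, the function $\operatorname{dis}(\varphi,\varphi')$ is the average of $\mathbf 1\{f\ne f'\}$ over independent draws of their members. Assumption 4.1 and Jensen's inequality give

$$
|(P_s-\mu_s)\varphi|\le2u,\qquad|(P_s-\mu_s)\operatorname{dis}(\varphi,\varphi')|\le u\sqrt{\mu_s\operatorname{dis}(\varphi,\varphi')}+u^2.\tag{1}
$$

Since $\hat D\le\Delta+2u$, the choice of $\zeta$ gives

$$
\zeta(\hat D+8u)\le\Delta,\qquad(1-\zeta)\hat D\le10u.\tag{2}
$$

**Validity.** The numbers $w$, $\theta_s$ and $b_{s,y}$ lie in $[0,1]$. Hence $a_y\ge0$ and $a_0+a_1\le1+\delta$. By (2), $\alpha/(1-\zeta\hat D)\le1-\delta$. Therefore $\hat g_0+\hat g_1\le1$.

**Constraints.** We have $\mu_sw=1/2$ and $\theta_s\mu_s(\hat\varphi(1-\hat\varphi))=t_s/2$. Thus $\mu_sa_1=q_s$ and $\mu_sa_0=1-q_s$, which gives

$$
\mu_s(\hat g_0+\hat g_1)=\alpha,\qquad\mu_s\hat g_1=\frac{\alpha}{1-\zeta\hat D}\Big(q_{\min}+(1-\zeta)(q_s-q_{\min})\Big).
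$$

By (1), $|(P_s-\mu_s)a_y|\le4u$, and the same bound holds for $\hat g_y$. So $|\mathrm{NAb}_s-\alpha|\le8u$. Using (2), we also get $|P_s\hat g_1-P_{s'}\hat g_1|\le18u$.

Moreover, $|\alpha\mathrm{PT}_s-P_s\hat g_1|=\mathrm{PT}_s\,|\alpha-\mathrm{NAb}_s|\le8u$. Hence $\alpha|\mathrm{PT}_s-\mathrm{PT}_{s'}|\le34u$. The claim follows because $\mathrm{PT}$ is a weighted average of the $\mathrm{PT}_{s'}$.

**Risk.** The risk does not change under a common scaling, so we may compute it for the pair $(b_{s,0}a_0,\,b_{s,1}a_1)$. Put

$$
e_s=t_s-\theta_sP_s\operatorname{dis}(\hat\varphi,\hat\varphi),\qquad \bar e=\sum_sp_se_s .
$$

By (1), $|e_s|\le\theta_s(u\sqrt{v_s(\hat\varphi)}+u^2)\le u\sqrt{t_s}+u^2$. So $|\bar e|\le u\sqrt{\hat\tau}+u^2$.

We have $P_s(a_0+a_1)=1+e_s$. Thinning removes a $P_s$-mass of at most $\zeta(\hat D+8u)\le\Delta$. The total prediction mass is therefore at least $1-\Delta+\bar e$.

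Next, $w(1-Y)+(1-w)Y=\frac12-(\hat h-\mu_S\hat h)(Y-\frac12)$. Since $b_{s,y}\le1$, the error mass is at most

$$
\mathbb E[a_1(1-Y)+a_0Y]=L(\hat\varphi)+\bar e/2-\Gamma(\hat h).
$$

Thus $(1-\Delta+\bar e)\,\mathcal R(\hat g)\le L(\hat\varphi)+\bar e/2-\Gamma(\hat h)$. We conclude with $0\le\mathcal R(\hat g)\le1$. ∎

## D Control of the excess risk

### D.1 A deterministic inequality

The next lemma splits the groups in two. In the groups of a set $T$, a fixed reference mixture tosses enough coins to fill half of the budget. Outside $T$, disagreement with that mixture is controlled by risk.

**Lemma D.1.** Let $\mathcal C$ be a non-empty convex set of mixtures, let $L_{\mathcal C}=\inf_{\mathcal C}L$, and let $\xi>0$. There are $\varphi^\circ\in\mathcal C$ and $T\subseteq[K]$ with the following property. Put

$$
W(\varphi)=\sum_{s\notin T}p_s\,\mu_s\operatorname{dis}(\varphi,\varphi^\circ).
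$$

Let $\hat L$ be any functional on $\mathcal C$, and let $\hat\varphi$ minimize $\hat L-\frac\kappa4\tau$ over $\mathcal C$ up to $\xi$. If

$$
(L-\hat L)(\hat\varphi)-(L-\hat L)(\varphi^\circ)\le\tfrac\kappa{16}W(\hat\varphi)+Z\tag{3}
$$

for some number $Z$, then

$$
L(\hat\varphi)\le L_{\mathcal C}+\tfrac\kappa2\tau(\hat\varphi)+2Z-\tfrac{\kappa\delta}{16}p_T+4\xi .
$$

*Proof.* Let $\lambda=\delta/2$, and let $\varphi^\circ$ minimize $L-\frac\kappa8\tau$ over $\mathcal C$ up to $\lambda\xi$. Write $v_s^\circ=v_s(\varphi^\circ)$ and $\tau^\circ=\tau(\varphi^\circ)$, and put $T=\{s:v_s^\circ\ge\delta/2\}$. Then

$$
\tau^\circ\ge\delta p_T/2,\qquad L(\varphi^\circ)\le L_{\mathcal C}+\tfrac\kappa8\tau^\circ+\xi.\tag{4}
$$

Consider $\varphi_\lambda=(1-\lambda)\varphi^\circ+\lambda\hat\varphi\in\mathcal C$, and let $w_s=\mu_s\operatorname{dis}(\hat\varphi,\varphi^\circ)\le1$. Expanding the quadratic gives

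$$
v_s(\varphi_\lambda)=(1-\lambda)^2v_s^\circ+2\lambda(1-\lambda)w_s+\lambda^2v_s(\hat\varphi)\ge(1-2\lambda)v_s^\circ+\lambda w_s .
$$

For $s\notin T$, the right side is at most $\delta$, so it is also a lower bound on $v_s(\varphi_\lambda)\wedge\delta$. For $s\in T$, we have $v_s(\varphi_\lambda)\wedge\delta\ge(1-2\lambda)(v_s^\circ\wedge\delta)$. Hence

$$
\tau(\varphi_\lambda)\ge(1-2\lambda)\tau^\circ+\lambda W(\hat\varphi).
$$

Let $G=L(\hat\varphi)-L(\varphi^\circ)$. Compare the objective $L-\frac\kappa8\tau$ at $\varphi^\circ$ and at $\varphi_\lambda$, and divide by $\lambda$. This gives

$$
\tfrac\kappa8W(\hat\varphi)\le G+\tfrac\kappa4\tau^\circ+\xi.\tag{5}
$$

By the definition of $\hat\varphi$, then (3), and then (5),

$$
G\le\tfrac\kappa4\big(\tau(\hat\varphi)-\tau^\circ\big)+\xi+\tfrac\kappa{16}W(\hat\varphi)+Z\le\tfrac\kappa4\tau(\hat\varphi)-\tfrac\kappa8\tau^\circ+\tfrac12G+\tfrac32\xi+Z .
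$$

So $G\le\frac\kappa2\tau(\hat\varphi)-\frac\kappa4\tau^\circ+3\xi+2Z$. Combining this with (4) proves the lemma. ∎

### D.2 Proof of Theorem 5.1

The constraint bounds are part of Lemma C.1. By (1), the set $\mathcal C$ contains every mixture with $D(\varphi)\le\Delta$, so $L_{\mathcal C}\le L^*_\Delta$. Take $\varphi^\circ$ and $T$ from Lemma D.1 with $\xi=1/n$. They depend neither on the labeled samples nor on $\ell$. We verify (3) for $\hat L=L_n$ by splitting its left side according to whether $S\in T$.

**Control inside $T$.** Apply Lemma B.3(ii) to the sets $\{f\ne Y,\ S\in T\}$, and average over the members of the two mixtures. This part is at most $C\sqrt{p_T(d+\ell)/n}+C\varepsilon(1)$.

**Control outside $T$.** Let $A_{f,f'}=\{f\ne Y,\ f'=Y,\ S\notin T\}$. On $\{S\notin T\}$, the difference of the losses of $f$ and $f'$ equals $\mathbf 1_{A_{f,f'}}-\mathbf 1_{A_{f',f}}$. Both sets lie in $\{f\ne f',\ S\notin T\}$.

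Apply Lemma B.3(i), and average over $f$ drawn from $\hat\varphi$ and $f'$ drawn from $\varphi^\circ$. By (1), the average of $\mathbb P(f\ne f',\,S\notin T)$ is at most $2W(\hat\varphi)+2u^2$. By concavity of $\psi$ and Lemma B.1 with $b=c\kappa$, this part is at most

$$
C\psi\big(2W(\hat\varphi)+2u^2\big)+C\varepsilon(1)\le\tfrac\kappa{16}W(\hat\varphi)+u^2+C\varepsilon(\kappa).
$$

Lemma D.1 now gives

$$
L(\hat\varphi)\le L^*_\Delta+\tfrac\kappa2\hat\tau+C\varepsilon(\kappa)+2u^2+C\sqrt{p_T(d+\ell)/n}-\tfrac{\kappa\delta}{16}p_T.\tag{6}
$$

**Control of the helper.** Condition on the first sample. Then $\mathbb E\,\Gamma_n(h)=\Gamma(h)$. Moreover, $\Gamma_n(h)$ is a combination, with coefficients $\pm\frac12$, of the empirical frequencies of the four sets

$$
\{B=1,\ Y=y,\ h(X,S)=1\},\qquad\{B=1,\ Y=y,\ h(\tilde X,S)=1\},\qquad y\in\{0,1\}.
$$

Each has probability at most $\hat\tau$ and ranges over a class of VC dimension at most $d$. Lemmas B.3(i) and B.1 give

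$$
2\sup_h|\Gamma_n(h)-\Gamma(h)|\le\tfrac\kappa4\hat\tau+C\varepsilon(\kappa).
$$

By Assumption 2.1 and (1), $\Gamma(h^\circ)\ge(\kappa-u)\hat\tau$. Since $\hat h$ maximizes $\Gamma_n$ and $\hat\tau\le\sqrt{\hat\tau}$,

$$
\Gamma(\hat h)\ge\tfrac{3\kappa}4\hat\tau-u\sqrt{\hat\tau}-C\varepsilon(\kappa).\tag{7}
$$

**Putting together.** Insert (6) and (7) into Lemma C.1. The terms that involve $\hat\tau$ add up to $-\frac\kappa4\hat\tau+\frac52u\sqrt{\hat\tau}$, which is at most $Cu^2/\kappa$. Therefore, with probability at least $1-e^{-\ell}$,

$$
(1-\Delta)\,\mathcal R(\hat g)\le L^*_\Delta+C\varepsilon(\kappa)+\frac{Cu^2}\kappa+C\sqrt{\frac{p_T(d+\ell)}n}-\frac{\kappa\delta p_T}{16}.
$$

Taking the maximum over $T$ gives the high-probability bound. Neither $T$ nor the algorithm depends on $\ell$. We may thus integrate the tail over $\ell\ge1$ before taking the maximum, which gives the bound in expectation. ∎

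### D.3 Proof of Theorem 5.2

Lemmas C.1 and D.1 do not use the VC dimension, and here $u=0$. The left side of (3) equals $2\,\mathbb E[(\hat\eta-\eta)(\hat\varphi-\varphi^\circ)]$. Since $(\hat\varphi-\varphi^\circ)^2\le\operatorname{dis}(\hat\varphi,\varphi^\circ)\le1$, the Cauchy–Schwarz inequality bounds it by

$$
2r\sqrt{p_T}+2r\sqrt{W(\hat\varphi)}\le\tfrac\kappa{16}W(\hat\varphi)+2r\sqrt{p_T}+16r^2/\kappa .
$$

Let $\hat\Gamma$ be $\Gamma$ with $\hat\eta$ in place of $Y$. Then $\hat\Gamma(h)=\sum_sp_st_sP_s\big(h(\hat\eta-P_s\hat\eta)\big)$, so $\hat h$ maximizes $\hat\Gamma$. Also $|\hat\Gamma(h)-\Gamma(h)|\le r\sqrt{\hat\tau}$ for every $h$. Hence

$$
\Gamma(\hat h)\ge\kappa\hat\tau-2r\sqrt{\hat\tau}\ge\tfrac\kappa2\hat\tau-2r^2/\kappa .
$$

Lemmas D.1 and C.1 give the result. ∎

### D.4 Proof of Proposition 5.3

For two mixtures $\varphi$ and $\varphi'$, let $U$ and $U_n$ be the population and empirical means of $\operatorname{dis}(\varphi,\varphi')$. Apply Lemma B.3(i) to the sets $\{f\ne Y,\ f'=Y\}$, average, and use Lemma B.1. With probability at least $1-e^{-\ell}$, all pairs of mixtures satisfy

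$$
U\le2U_n+C\varepsilon(1),\qquad U_n\le2U+C\varepsilon(1),\tag{8}
$$

$$
(L-L_n)(\varphi)-(L-L_n)(\varphi')\le C\big(\psi(U)+\varepsilon(1)\big)\le C_1\big(\psi(U_n)+\varepsilon(1)\big).\tag{9}
$$

This defines $C_1$.

Take the pair $(\hat\varphi,\varphi')$ with $\varphi'\in\mathcal C$. Its midpoint lies in $\mathcal C$ and has $V_n\ge U_n/2$. Compare the objective at $\hat\varphi$ and at the midpoint, and use $\psi(U_n/2)\ge\psi(U_n)/2$. With $\hat V=V_n(\hat\varphi)$, we get

$$
L_n(\hat\varphi)-L_n(\varphi')\le2C_1\psi(\hat V)-C_1\psi(U_n)+2/n .
$$

Adding (9) cancels the term $\psi(U_n)$. Hence $L(\hat\varphi)-L_{\mathcal C}\le2C_1\psi(\hat V)+C\varepsilon(1)$.

The reject rate is $a=\theta\,\mathbb E\operatorname{dis}(\hat\varphi,\hat\varphi)\le1/2$. By (8),

$$
\tfrac12(\hat V\wedge\delta)-C\varepsilon(1)\le a\le2\delta+C\varepsilon(1).
$$

The error mass is $L(\hat\varphi)-a/2$. Therefore

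$$
(1-a)\big(\mathcal R(\hat g)-L_{\mathcal C}\big)=L(\hat\varphi)-L_{\mathcal C}-a\big(\tfrac12-L_{\mathcal C}\big)\le2C_1\psi(\hat V)-\tfrac\kappa2(\hat V\wedge\delta)+C\varepsilon(1).
$$

If $\hat V\le\delta$, Lemma B.1 bounds the right side by $C\varepsilon(\kappa)$. Otherwise, the condition on $\delta$ gives $2C_1\psi(1)\le\kappa\delta/2$, and the same bound follows. ∎

## E Proofs of the lower bounds

The constructions adapt the hypercube and sparse families that are standard for VC classes (see Massart and Nédélec, 2006). For the Kullback–Leibler divergence between Bernoulli laws we use $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

### E.1 Proof of Theorem 6.1

The upper bound is Theorem 5.1 with $\Delta=u=0$ and $\delta=\rho$. For the lower bound, let $m=4\kappa\le1/8$. If $\mathrm{NAb}_s(g)=\alpha$ for all $s$, then

$$
\mathcal R(g)=\frac12-\sum_sp_s\mathrm{Adv}_s(g),\qquad\mathrm{Adv}_s(g)=\frac1\alpha P_s\big((\eta-\tfrac12)(g_1-g_0)\big).
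$$

The corresponding advantage of the non-abstaining Bayes classifier is $P_s|\eta-\frac12|$. We treat the two terms of $\Psi$ separately, which suffices because a maximum of two numbers is at least their average.

**The term $\Phi$.** Let $z=n\kappa^2/d\ge1$ and $M=\lceil C_0z/\log(e+z)\rceil$. For a large absolute constant $C_0$, we have $M\ge2^{12}$ and $M\ge\sqrt{e+z}$, and hence $M\log M\ge7680z$.

All groups have the same law. With probability $1/2$, $X$ is a point $x_+$ at which $\eta=\frac12+m$. Otherwise $X$ is uniform on $[d]\times[M]$. For $J\in[M]^d$, put

$$
\eta(i,k)=\tfrac12+2m\ \text{ if }k=J_i,\qquad\eta(i,k)=\tfrac12-m\ \text{ otherwise}.
$$

Let $\mathcal F$ consist of the Bayes classifiers $f_J$. A shattered set contains at most one point of each block $\{i\}\times[M]$, so the VC dimension is at most $d$. Each $f_J$ is fair, with a positive rate $q\in[1/2,3/4]$. Its covariance with $Y$ is at least $2m\,q(1-q)\ge\kappa$, and its advantage is $m+m/(2M)$.

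Draw $J$ uniformly, and let $\pi_{ik}$ be the posterior probability that $J_i=k$. To bound the mutual information between $J_i$ and the data, condition on the other coordinates of $J$ and compare with the law in which block $i$ has no special point. The information is at most

$$
2n\cdot\frac1{2dM}\cdot\mathrm{kl}\big(\tfrac12+2m,\tfrac12-m\big)\le\frac{640z}M\le\frac{\log M}{12}.
$$

Fano's inequality gives $\mathbb E\max_k\pi_{ik}\le\frac1{12}+\frac{\log2}{\log M}\le\frac16$. Hence $\mathbb E\,\#\{k:\pi_{ik}>2/3\}\le1/4$.

The posterior mean of $\eta(i,k)-\frac12$ is $m(3\pi_{ik}-1)$. Its absolute value is at most $m+m\mathbf 1\{\pi_{ik}>2/3\}$. The estimator predicts on a mass $\alpha\ge1/2$, so

$$
\mathbb E\,\mathrm{Adv}_s(\hat g)\le m+\frac m\alpha\cdot\frac1{2dM}\cdot\frac d4\le m+\frac m{4M}.
$$

The average excess risk is thus at least $m/(4M)=\kappa/M\ge c\,\Phi$.

**The term indexed by $T$.** If $p_T<d/n$, this term is at most $d/n\le\Phi$. So assume $p_T\ge d/n$, and put $\gamma=\frac1{12}\sqrt{d/(np_T)}\le\frac1{12}$.

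In the groups outside $T$, $X$ is uniform on two points $x_\pm$ with $\eta(x_\pm)=\frac12\pm m$. In the groups of $T$, $X$ has this law with probability $1/2$. Otherwise it is uniform on $[d]\times\{\pm1\}$, where

$$
\eta(j,b)=\tfrac12+\gamma\sigma_jb,\qquad\sigma\in\{\pm1\}^d .
$$

Let $\mathcal F$ consist of the $2^d$ Bayes classifiers. Each has positive rate $1/2$ and covariance at least $m/4=\kappa$ in every group. Its advantage is $m$ outside $T$ and $(m+\gamma)/2$ inside $T$.

Draw $\sigma$ uniformly, and let $\bar\sigma_j$ be the posterior mean of $\sigma_j$. The divergence between the laws of the data under two values of $\sigma$ that differ only in coordinate $j$ is at most

$$
2n\cdot\frac{p_T}{2d}\cdot18\gamma^2=\frac18 .
$$

The quantity $\mathbb E|\bar\sigma_j|$ is the total variation distance between the laws of the data given $\sigma_j=1$ and given $\sigma_j=-1$. By convexity and Pinsker's inequality, it is at most $1/4$.

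Outside $T$ we have $\mathrm{Adv}_s(\hat g)\le m$. Inside $T$, since $1/\alpha\le1+2\rho\le2$,

$$
\mathbb E\,\mathrm{Adv}_s(\hat g)\le\frac1\alpha\Big(\frac m2+\frac\gamma8\Big)\le\frac m2+m\rho+\frac\gamma4 .
$$

The average excess risk is therefore at least

$$
p_T\Big(\frac\gamma4-m\rho\Big)=\frac1{48}\Big(\sqrt{p_Td/n}-192\,\kappa\rho\,p_T\Big).
$$

This proves the theorem. Taking $m=0$ and $T=[K]$ gives the bound stated in Section 6 for the case without Assumption 2.1. ∎

### E.2 Proof of Proposition 6.2

Let $\gamma=\frac18\sqrt{d/n}$. In group 2, $X$ is uniform on $x_\pm$, with $\eta(x_+)=1$ and $\eta(x_-)=0$. In group 1, $X$ has this law with probability $1/2$. Otherwise it is uniform on $[d]\times\{\pm1\}$, with $\eta(j,b)=\frac34+\gamma\sigma_jb$.

Let $f_\sigma$ equal $\eta$ on $x_\pm$ and $\mathbf 1\{\sigma_jb=1\}$ on $(j,b)$. It is fair, and its covariance with $Y$ is at least $1/8$ in both groups. The Bayes classifier does not depend on $\sigma$. Adding it to the $f_\sigma$ gives a class of $2^d+1$ functions, whose VC dimension is at most $d$.

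Let $\varphi$ be any non-abstaining classifier with positive rate $q$ in both groups. In group 2, its risk exceeds that of $f_\sigma$ by at least $|q-\frac12|$. In group 1, the difference of the risks is

$$
P_1\big((1-2\eta)(\varphi-f_\sigma)\big)=P_1\big((\tfrac32-2\eta)(\varphi-f_\sigma)\big)-\tfrac12\big(q-\tfrac12\big).
$$

The integrand on the right is non-negative at $x_\pm$. Writing $\varphi(j,b)$ for the values of $\varphi$ in group 1 and averaging the two groups, we get

$$
L(\varphi)-L(f_\sigma)\ge\frac\gamma{4d}\sum_{j=1}^d\Big(1-\sigma_j\big(\varphi(j,1)-\varphi(j,-1)\big)\Big).
$$

Two values of $\sigma$ that differ in one coordinate give laws of the data with divergence at most $2n\cdot\frac1{4d}\cdot37\gamma^2\le\frac12$. As in Appendix E.1, $\mathbb E|\bar\sigma_j|\le1/2$ under the uniform prior. Since $L_0^*\le L(f_\sigma)$, the average excess risk of any estimator is at least $\gamma/8=\sqrt{d/n}/64$. ∎
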